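# Exact Optimization under Connected Means and Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-series models often prescribe the conditional mean and covariance of each observation and leave its distribution open. Optimizing against all such processes involves a moment constraint for every history, and adaptive decisions add a second infinite-dimensional layer. We show that both layers can be removed without loss. First, whenever the model fixes the mean and variance of a statistic, it admits *every* distribution with those two moments. This gives exact second-order cone reformulations for multivariate ARMA–GARCH models. Second, in multistage linear-quadratic problems with one distributionally robust chance or convex risk constraint, affine decision rules are optimal among *all* measurable policies, for every horizon and dimension. The same argument reduces dynamic portfolio selection with deterministic Sharpe ratios to a problem in one variable.

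## 1. Introduction

In many multiperiod problems, past observations affect both the level and the volatility of future ones. Autoregressive and GARCH models describe these effects through conditional means and covariances. A decision maker who trusts the two recursions and nothing else must protect against every process that obeys them. This paper solves the resulting distributionally robust optimization (DRO) problems exactly when risk is measured on a scalar aggregate, such as total cost or terminal wealth.

### 1.1 Background on Connected Uncertainty

Nohadani and Sharma (2022) introduced connected uncertainty sets, whose parameters depend on earlier realizations. For ellipsoids with connected covariance matrices, they give a conservative reformulation with $2^{T(T-1)/2}$ constraints over $T$ periods. They do not treat simultaneous dependence of the center and the covariance. In DRO they connect only the mean, and obtain one reformulation that is exact but infinite-dimensional and one that is conservative. They restrict adaptive decisions to affine rules without bounding the loss.

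For one period, mean–covariance ambiguity is well understood. The projection property of Popescu (2007) states that a linear function of the uncertainty can have any law with the implied mean and variance. It explains the conic formulas for chance constraints (El Ghaoui et al. 2003, Calafiore and El Ghaoui 2006, Xie and Ahmed 2018) and for law-invariant risk measures (Li 2018). Multiperiod applications usually retain this property by constraining only unconditional moments (Van Parys et al. 2016, Choi et al. 2016). Exact solutions for nested moment sets are known in particular cases, including martingale demand (Xin and Goldberg 2022) and the second lower partial moment of wealth (Chen et al. 2011).

### 1.2 Positioning

Affine policies are known to be optimal for scalar systems with box uncertainty (Bertsimas et al. 2010). They are also optimal for expected quadratic costs under Wasserstein ambiguity (Taşkesen et al. 2023, Nylöf et al. 2026) and for affine rewards with decomposable constraints (Murthy and Padmanabhan 2026). These results do not cover a chance constraint, which makes the set of feasible policies nonconvex. To our knowledge, neither affine optimality in that setting nor a projection property for connected covariances was previously known.

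Our first proof uses a martingale of probability measures, as in Aumann and Maschler (1995). Its closest antecedent is Ely et al. (2015), who split beliefs so that their residual variance follows a deterministic schedule. Here the required residual variance depends on the move itself. Adaptive decisions need a separate argument, which shows that the adversary can avoid any unlikely event while controlling a given dual variable.

Our sets differ from the DRO sets of Nohadani and Sharma. We allow a connected covariance, center it at an exactly specified conditional mean, and impose no support restriction. Their sums of nonlinear stagewise losses are not covered.

### 1.3 Example

Let $d_1$ have mean $0$ and variance $1$. Given $d_1$, let $d_2$ have mean $0$ and variance $2+d_1^2$. Then $S=d_1+d_2$ has variance $4$, and Cantelli's inequality gives $P(S\ge4)\le1/5$. Equality requires $S\in\{-1,4\}$, so the conditional variance must satisfy
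$$(4-d_1)(1+d_1)=2+d_1^2 .$$
The roots are $2$ and $-1/2$. The mean-zero law on these roots has variance exactly $1$, so the bound is attained. We will see that the same cancellation occurs for every target law and every horizon.

### 1.4 Contributions

- We prove a projection property for arbitrary connections of the mean and covariance (Theorem 1).
- We reformulate here-and-now constraints exactly when the center and the covariance both depend on the past (Theorem 2).
- We prove that affine decision rules are optimal under a chance constraint or a convex risk constraint (Theorems 3 and 4).
- We show that mean–variance strategies remain optimal for robust portfolio selection under these criteria (Theorem 5).

**Notation.** We write $\mathbf d=(\mathbf d_1,\dots,\mathbf d_T)$ and $\mathbf d_{<t}=(\mathbf d_1,\dots,\mathbf d_{t-1})$. A *statistic* is a real Borel function of $\mathbf d$, and $\operatorname{sd}$ denotes standard deviation. For $\alpha\in(0,1)$, let $\kappa_\alpha=\sqrt{(1-\alpha)/\alpha}$, and let $\mathrm{CVaR}_\alpha$ be the average over the upper $\alpha$-tail. A law on $\mathbb R$ is *standard* if it has mean $0$ and variance $1$.

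## 2. Connected Uncertainty with Here-and-Now Decisions

### 2.1 Model

Let $\mathbf d_t\in\mathbb R^m$, and let $\boldsymbol\mu_t(\mathbf d_{<t})$ and $\boldsymbol\Sigma_t(\mathbf d_{<t})\succeq0$ be Borel functions. The set for period $t$ is
$$
\widetilde{\mathcal U}_t(\mathbf d_{<t})=\big\{P_t \;\big|\; \mathbb E_{P_t}[\mathbf d_t]=\boldsymbol\mu_t(\mathbf d_{<t}),\ \operatorname{Cov}_{P_t}[\mathbf d_t]=\boldsymbol\Sigma_t(\mathbf d_{<t})\big\}. \tag{D}
$$
The joint set $\widetilde{\mathcal U}$ consists of the laws of $\mathbf d$ whose conditional laws lie in these sets almost surely.

**Definition 1.** A statistic $S$ is *moment-determined* if $\mathbb E_PS$ and $\mathbb E_PS^2$ are finite and do not depend on $P\in\widetilde{\mathcal U}$.

We construct members of $\widetilde{\mathcal U}$ one scalar at a time. Put $n=mT$. A *standard sequence* is a random vector $(u_1,\dots,u_n)$ in which each $u_j$ has a standard conditional law given its predecessors. A finitely supported standard sequence is a *tree*.

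Divide the coordinates into consecutive blocks $\mathbf u_t\in\mathbb R^m$, and define recursively
$$\mathbf d_t=\boldsymbol\mu_t+\boldsymbol\Sigma_t^{1/2}\mathbf u_t .$$
Given the earlier blocks, $\mathbf u_t$ has mean zero and identity covariance. Hence every standard sequence induces a member of $\widetilde{\mathcal U}$, and statistics can be viewed as functions on $\mathbb R^n$.

We use two elementary facts.

- **(F1)** If $f_2\ne0$, then $f_1u+f_2(u^2-1)$ has two real roots with product $-1$. The mean-zero law on these roots is standard.
- **(F2)** Every finite subset of $\mathbb R$ lies in the support of a finitely supported standard law. Indeed, give it a small total mass and correct the moments with a two-point law.

### 2.2 Projection Property

**Theorem 1.** *Let $S$ be moment-determined. For every law $\nu$ on $\mathbb R$ with the same mean and variance as $S$, there is $P\in\widetilde{\mathcal U}$ under which $S$ has law $\nu$.*

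For a history $h\in\mathbb R^j$, let $M(h)$ and $N(h)$ be the expectations of $S$ and $S^2$ when $h$ is completed by independent fair signs. Put $V=N-M^2\ge0$. The proof rests on two lemmas.

**Lemma 1.** *For each $h$ of length less than $n$, the function $M(h,\cdot)$ is affine and $N(h,\cdot)$ is a polynomial of degree at most two. Their integrals under any standard law are $M(h)$ and $N(h)$.*

*Proof.* By (F2), some tree reaches $h$ with positive probability and then uses fair signs. Replace the law of the step following $h$ by any finitely supported standard law $\pi$. The first two moments of $S$ do not change, so
$$\int M(h,u)\,d\pi=M(h),\qquad \int N(h,u)\,d\pi=N(h).$$

Fix four distinct points, and let $\sigma$ be the signed measure that computes the third divided difference at these points. It annihilates polynomials of degree at most two. If $\pi$ charges all four points, then $\pi+\eta\sigma$ is a standard law for small $\eta$. Thus all third divided differences of $M(h,\cdot)$ and $N(h,\cdot)$ vanish, and both are polynomials of degree at most two. Since $M^2\le N$, the former is affine. The two identities now extend to all standard laws. ∎

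**Lemma 2.** *Let $h$ have length less than $n$, and let $\nu$ have mean $M(h)$ and variance $V(h)$. There is a random pair $(u,\nu')$ such that $u$ is standard, $\mathbb E\nu'=\nu$, and the law $\nu'$ has mean $M(h,u)$ and variance $V(h,u)$.*

*Proof.* Abbreviate $M=M(h)$ and $V=V(h)$. By Lemma 1,
$$M(h,u)=M+yu,\qquad V(h,u)=v_0+v_1u+v_2u^2,\qquad V=y^2+v_0+v_2 .$$
Because $V(h,\cdot)\ge0$, we have $v_2\ge0$, and $v_1=0$ if $v_2=0$.

Suppose $y=0$, and take $\nu'=\nu$. If $v_2=0$, let $u$ be a fair sign. Otherwise give $u$ the standard law on the roots of $v_1u+v_2(u^2-1)$. In both cases $V(h,u)=V$, as required.

Suppose $y\neq0$. For $z\in\mathbb R$ and $\lambda\in[0,1]$, set
$$\Delta=z-M,\qquad \nu'=(1-\lambda)\nu+\lambda\delta_z,\qquad u=\lambda\Delta/y .$$
Then $\nu'$ has mean $M+yu$ and variance $(1-\lambda)V+\lambda(1-\lambda)\Delta^2$. Therefore
$$
\operatorname{Var}(\nu')-V(h,u)=(y^2+v_2)\big[1+\lambda b(z)-u^2\big],
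\qquad b(z)=\frac{\Delta^2-V-v_1\Delta/y}{y^2+v_2}. \tag{1}
$$
Note that $\int b\,d\nu=0$.

As a function of $\lambda$, the difference in (1) is concave. It is positive at $0$, and at $1$ it equals $-V(h,u)\le0$. Hence it has a unique zero $\lambda(z)\in(0,1]$. At this zero,
$$u^2=1+\lambda(z)b(z),\qquad \frac1{\lambda(z)}=\frac{\lambda(z)\Delta^2}{y^2}-b(z)\le\frac{\Delta^2}{y^2}+|b(z)| .$$
The last bound is $\nu$-integrable. We may therefore draw $z$ from the probability measure $K\,\nu(dz)/\lambda(z)$, where $K$ is the normalizing constant, and use $\lambda=\lambda(z)$. This gives
$$
\mathbb Eu=\frac Ky\int\Delta\,d\nu=0,\qquad
\mathbb Eu^2=1+K\int b\,d\nu=1,\qquad
\mathbb E\nu'=(1-K)\nu+K\nu=\nu. \qquad ∎
$$

*Proof of Theorem 1.* Start from the empty history and $\nu_0=\nu$, and apply Lemma 2 successively to obtain $(u_j,\nu_j)$ for $j=1,\dots,n$. Each $\nu_j$ is a finite mixture of $\nu$ and point masses. The formulas above are Borel in the history, the weights, and the atoms, so they define measurable transition kernels.

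The result is a standard sequence with $\mathbb E\nu_n=\nu$. On complete histories, $M=S$ and $V=0$, so $\nu_n=\delta_S$. Hence $S$ has law $\nu$. ∎

### 2.3 Center and Matrix Dependence

We call the connection *quadratic* if each $\boldsymbol\mu_t$ is affine and the entries of each $\boldsymbol\Sigma_t$ are polynomials of degree at most two. This includes vector ARMA means and BEKK covariances (Engle and Kroner 1995) with arbitrary lags and time-varying coefficients. Stationarity is not needed.

With $\boldsymbol\epsilon_t=\mathbf d_t-\boldsymbol\mu_t$, we can write $\mathbf d=\bar{\mathbf d}+\mathbf H\boldsymbol\epsilon$, where $\mathbf H$ is block lower triangular with identity diagonal blocks. Expand
$$\boldsymbol\Sigma_t=\boldsymbol\Omega_t+\sum_{s<t}\mathcal A_{ts}(\boldsymbol\epsilon_s\boldsymbol\epsilon_s^\top)+\mathbf R_t .$$
Here $\boldsymbol\Omega_t$ is constant, the maps $\mathcal A_{ts}$ are linear, and $\mathbf R_t$ collects the linear terms and the products of innovations from different periods. Define
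$$\boldsymbol\Gamma_t=\boldsymbol\Omega_t+\sum_{s<t}\mathcal A_{ts}(\boldsymbol\Gamma_s),\qquad \boldsymbol\Gamma=\operatorname{diag}(\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_T).$$
For any functional $\rho$ of laws on $\mathbb R$, let $\varphi_\rho(e,s)$ be its supremum over laws with mean $e$ and standard deviation $s$. Write $\rho_P(S)$ for its value at the law of $S$ under $P$.

**Theorem 2.** *For a quadratic connection, every affine statistic is moment-determined, and*
$$\sup_{P\in\widetilde{\mathcal U}}\rho_P(\mathbf d^\top\mathbf x)=\varphi_\rho\big(\bar{\mathbf d}^\top\mathbf x,\ \|\boldsymbol\Gamma^{1/2}\mathbf H^\top\mathbf x\|_2\big).$$
*In particular, each of the constraints $\sup_PP(\mathbf d^\top\mathbf x>B)\le\alpha$ and $\sup_P\mathrm{CVaR}_{\alpha,P}(\mathbf d^\top\mathbf x)\le B$ is equivalent to*
$$\bar{\mathbf d}^\top\mathbf x+\kappa_\alpha\|\boldsymbol\Gamma^{1/2}\mathbf H^\top\mathbf x\|_2\le B. \tag{2}$$

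*Proof.* Fix $P\in\widetilde{\mathcal U}$. Suppose the innovations before period $t$ are square-integrable martingale differences with covariances $\boldsymbol\Gamma_s$. Then $\boldsymbol\Sigma_t$ is integrable and $\mathbb E_P\mathbf R_t=0$. It follows that $\boldsymbol\epsilon_t$ is a square-integrable martingale difference with covariance $\mathbb E_P\boldsymbol\Sigma_t=\boldsymbol\Gamma_t$.

By induction, $\boldsymbol\epsilon$ has mean zero and covariance $\boldsymbol\Gamma$ under every $P$, and Theorem 1 gives the identity. Constraint (2) follows from the sharp one-dimensional bounds: for $s>0$, the largest tail probability beyond $B$ is $s^2/(s^2+(B-e)_+^2)$ as a supremum, and the largest CVaR is $e+\kappa_\alpha s$ (see Chen et al. 2011). The case $s=0$ is immediate. ∎

For example, impose the two updates of Nohadani and Sharma together:
$$\boldsymbol\mu_{t+1}=\mathbf A_t\boldsymbol\mu_t+\mathbf F_t\mathbf d_t+\mathbf c_t,\qquad 
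\boldsymbol\Sigma_{t+1}=a_t\boldsymbol\Sigma_t+f_t\boldsymbol\epsilon_t\boldsymbol\epsilon_t^\top+\mathbf C_t .$$
Then $\boldsymbol\Gamma_1=\boldsymbol\Sigma_1$ and $\boldsymbol\Gamma_{t+1}=(a_t+f_t)\boldsymbol\Gamma_t+\mathbf C_t$. With $\mathbf y_{T+1}=0$ and $\mathbf y_t=\mathbf x_t+(\mathbf A_t+\mathbf F_t)^\top\mathbf y_{t+1}$, constraint (2) reads
$$\boldsymbol\mu_1^\top\mathbf y_1+\sum_t\mathbf c_t^\top\mathbf y_{t+1}+\kappa_\alpha\Big(\sum_t\big\|\boldsymbol\Gamma_t^{1/2}(\mathbf x_t+\mathbf F_t^\top\mathbf y_{t+1})\big\|_2^2\Big)^{1/2}\le B .$$
Thus, in the distributional setting, a single cone constraint captures both forms of dependence exactly.

## 3. Connected Uncertainty with Adaptive Decisions

### 3.1 Model

We consider two types of constraint on a statistic $S$. The first is the chance constraint
$$P(S\notin I)\le\alpha\quad\forall P\in\widetilde{\mathcal U}, \tag{R1}$$
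where $I$ is a nonempty closed bounded interval or a closed half-line. The second is
$$\rho_P(S)\le B\quad\forall P\in\widetilde{\mathcal U},\qquad\text{where}\quad \rho(S)=\sup_Y\big\{\mathbb E[YS]-\gamma(\operatorname{law}Y)\big\}. \tag{R2}$$
The supremum ranges over all square-integrable $Y$ and all couplings with $S$. The penalty $\gamma$ takes values in $(-\infty,\infty]$, is not identically infinite, and is convex under mixtures of laws.

The form (R2) covers the usual convex criteria:

- For $\mathbb E\,\ell(S)$ with $\ell:\mathbb R\to\mathbb R$ convex, take $\gamma(\nu)=\int\ell^*\,d\nu$, where $\ell^*$ is the convex conjugate.
- For $\mathrm{CVaR}_\alpha$, take $\gamma=0$ on mean-one laws supported in $[0,1/\alpha]$, and $\gamma=\infty$ elsewhere.
- For a spectral risk measure with square-integrable spectrum, take $\gamma=0$ at the law of the spectrum, and $\gamma=\infty$ elsewhere.

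The outcome of a nonlinear policy is generally not moment-determined, so Theorem 1 does not apply to it. We instead control the law of a dual variable.

### 3.2 Avoiding Unlikely Events

**Lemma 3.** *Let $Z$ be moment-determined, $G\subseteq\mathbb R^n$, and $\beta\le1$. Suppose the supremum of $P(G)$ over trees is less than $\beta$. Then some tree satisfies*
$$P(G)=0,\qquad \mathbb E_P|Z|\le\max\big\{|\mathbb EZ|,\ \sqrt{\beta\,\mathbb EZ^2}\big\}.$$

*Proof.* Let $M$ and $N$ be the functions of Lemma 1 for $Z$. Let $\omega(h)$ be the supremum of the probability of $G$ over trees that continue $h$. We prove the following claim by backward induction: whenever $\omega(h)<\beta\le1$, some tree continuing $h$ avoids $G$ and satisfies
$$\mathbb E|Z|\le\max\big\{|M(h)|,\sqrt{\beta N(h)}\big\}.$$

**Base case.** For a complete history, $\omega(h)<1$ means $h\notin G$, and $Z=M(h)$.

**Inductive case.** For $k_2\ge k_1^2$, consider the supremum of $\int\omega(h,u)\,d\pi$ over finitely supported laws $\pi$ with first two moments $(k_1,k_2)$. This is a bounded concave function of $(k_1,k_2)$. At the interior point $(0,1)$ it is at most $\omega(h)$. A supergradient at that point yields
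$$0\le\omega(h,u)\le\omega(h)+g_1u+g_2(u^2-1)\qquad\forall u\in\mathbb R,$$
and necessarily $g_2\ge0$.

Add $\eta(1+u^2)$ to the right-hand side, with $\eta>0$ small, and call the resulting quadratic $q$. Then $q>\omega(h,\cdot)$, and $q(u)\to\infty$ as $|u|\to\infty$. For every standard law $\pi$,
$$q(0)\le\int q\,d\pi<\beta\le1. \tag{3}$$

Wherever $q(u)\le1$, the induction hypothesis applies at $(h,u)$ with level $q(u)$. It therefore suffices to find a finitely supported standard law $\pi$ on $\{q\le1\}$ such that
$$\int\max\big\{|M(h,u)|,\sqrt{q(u)N(h,u)}\big\}\,d\pi\le\max\big\{|M(h)|,\sqrt{\beta N(h)}\big\}. \tag{4}$$

Consider the open sets
$$O_0=\{q>1\},\qquad O_\pm=\big\{u \;\big|\; \pm M(h,u)>\sqrt{q(u)N(h,u)}\big\}.$$
They are pairwise disjoint because $M^2\le N$. The complement $E$ of their union is compact.

If $E$ carries a finitely supported standard law, then (3) and the Cauchy–Schwarz inequality bound the left side of (4) by $\sqrt{\beta N(h)}$, and we are done.

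Otherwise $(0,1)$ is outside the compact convex hull of $\{(u,u^2)\mid u\in E\}$. Hence some nonzero polynomial $f(u)=f_1u+f_2(u^2-1)$ is positive on $E$. Each connected component of $\{f\le0\}$ then lies in one of the three open sets, and each unbounded component lies in $O_0$.

If $f_2=0$, this puts $0$ in $O_0$, contrary to (3). If $f_2<0$, it puts both roots of $f$ in $O_0$, contrary to (3) and (F1). Thus $f_2>0$, and the closed interval between the roots lies in a single one of the open sets. By (3) and (F1) again, that set is $O_+$ or $O_-$.

Take the standard law on the two roots. Since $M(h,\cdot)$ has the same sign at both, the left side of (4) equals $|\int M(h,u)\,d\pi|=|M(h)|$. ∎

### 3.3 Transfer of Feasibility

Let $\mathcal H$ be a finite-dimensional vector space of moment-determined statistics that contains the constants. By polarization, $\langle X,Z\rangle=\mathbb E_P[XZ]$ does not depend on $P$. We identify elements at distance zero, which agree almost surely under every $P$. This makes $\mathcal H$ a Euclidean space.

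Let $\Pi_P$ be the orthogonal projection of $L^2(P)$ onto $\mathcal H$. For a general statistic $S$, the projection $\Pi_PS$ does depend on $P$.

**Theorem 3.** *Let $S$ be square-integrable under every $P\in\widetilde{\mathcal U}$, and suppose it satisfies a constraint of type (R1) or (R2). If a compact convex set $\mathcal C\subseteq\mathcal H$ contains $\Pi_PS$ for every $P$, then some $X\in\mathcal C$ satisfies the same constraint.*

*Proof.* For all $Z\in\mathcal H$ and $P\in\widetilde{\mathcal U}$,
$$\min_{X\in\mathcal C}\langle X,Z\rangle\le\langle\Pi_PS,Z\rangle=\mathbb E_P[SZ]. \tag{5}$$

**Constraint (R1).** After a translation and possibly a reflection, $I=[-B,B]$ or $I=(-\infty,0]$. For $\beta\in[\alpha,1)$ define, in these two cases respectively, the closed convex sets
$$
\begin{aligned}
\mathcal K_\beta&=\big\{X\in\mathcal H \;\big|\; \|X-p\|\le\sqrt\beta\,(B-|p|)\text{ for some }p\in[-B,B]\big\},\\
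\mathcal K_\beta&=\big\{X\in\mathcal H \;\big|\; \mathbb EX+\kappa_\beta\operatorname{sd}(X)\le0\big\}.
\end{aligned} \tag{6}
$$
The first is the form found by Xie and Ahmed (2018) for one period. By the Chebyshev and Cantelli inequalities, every member of $\mathcal K_\alpha$ satisfies (R1). By compactness, it is enough to show that $\mathcal C$ meets $\mathcal K_\beta$ for every $\beta\in(\alpha,1)$.

Suppose it does not. Strict separation gives $Z\in\mathcal H$ with
$$\min_{X\in\mathcal C}\langle X,Z\rangle>\sup_{X\in\mathcal K_\beta}\langle X,Z\rangle. \tag{7}$$
Apply Lemma 3 to $Z$ and $G=\{S\notin I\}$, and let $P$ be the resulting tree.

If $I=[-B,B]$, then $\mathcal K_\beta$ contains the constants $\pm B$ and the ball of radius $\sqrt\beta B$ about zero. Since $|S|\le B$ under $P$,
$$\mathbb E_P[SZ]\le B\max\{|\mathbb EZ|,\sqrt\beta\,\|Z\|\}\le\sup_{X\in\mathcal K_\beta}\langle X,Z\rangle .$$
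This contradicts (5) and (7).

If $I=(-\infty,0]$, then $\mathcal K_\beta$ is a cone, so the supremum in (7) is zero. Testing it with $X=-1$ and with $X=Z-\mathbb EZ-\kappa_\beta\operatorname{sd}(Z)$ gives $\mathbb EZ\ge0$ and $\operatorname{sd}(Z)\le\kappa_\beta\,\mathbb EZ$. Hence $\sqrt\beta\,\|Z\|\le\mathbb EZ$.

The bound in Lemma 3 now reads $\mathbb E_P|Z|\le\mathbb EZ$, so $Z\ge0$ under $P$. Also $S\le0$ under $P$. Thus $\mathbb E_P[SZ]\le0$, which again contradicts (5) and (7).

**Constraint (R2).** For $Z\in\mathcal H$, put
$$\Psi(Z)=\inf\big\{\gamma(\nu)\;\big|\;\nu\text{ has mean }\mathbb EZ\text{ and second moment at least }\|Z\|^2\big\}.$$
This function is convex, because $\gamma$ is convex under mixtures and $\|\cdot\|^2$ is convex. Its domain $\{\Psi<\infty\}$ contains a constant.

Fix $Z$, write $a=\mathbb EZ$, and let $\nu$ be admissible in the infimum. We construct $P\in\widetilde{\mathcal U}$ and a variable $Y$ with law $\nu$ such that $\mathbb E[Y\mid\mathbf d]=Z$.

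If $\operatorname{sd}(Z)=0$, take any $P$ and an independent $Y$. Otherwise let $r=\operatorname{sd}(Z)/\operatorname{sd}(\nu)\in(0,1]$. By Theorem 1, there is $P$ under which $Y_0=a+(Z-a)/r$ has law $\nu$. Using an independent coin, let $Y=Y_0$ with probability $r$, and otherwise let $Y$ be an independent draw from $\nu$. Then $Y$ has law $\nu$ and $\mathbb E[Y\mid\mathbf d]=rY_0+(1-r)a=Z$.

Consequently $B\ge\rho_P(S)\ge\mathbb E_P[SZ]-\gamma(\nu)$. Together with (5), this gives
$$\min_{X\in\mathcal C}\langle X,Z\rangle-\Psi(Z)\le B\qquad\forall Z\in\mathcal H .$$
In particular, $\Psi>-\infty$.

The function $\langle X,Z\rangle-\Psi(Z)$ is affine in $X$ on the compact convex set $\mathcal C$, and concave in $Z$ on the convex domain of $\Psi$. Under these conditions the minimax theorem of Fan (1953) allows the minimum and the supremum to be exchanged. Thus a single $X\in\mathcal C$ satisfies $\langle X,Z\rangle-\Psi(Z)\le B$ for all $Z$.

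Finally, take any $P$ and any $Y$ coupled with $X$. Let $Y$ have law $\nu$, mean $a$, and standard deviation $b$. Put $Z=a+b(X-\mathbb EX)/\operatorname{sd}(X)$, or $Z=a$ if $\operatorname{sd}(X)=0$. Then $\Psi(Z)\le\gamma(\nu)$, and
$$\mathbb E[YX]-\gamma(\nu)\le a\,\mathbb EX+b\operatorname{sd}(X)-\gamma(\nu)\le\langle X,Z\rangle-\Psi(Z)\le B .$$
Hence $X$ satisfies (R2). ∎

For $S\in\mathcal H$ and $\mathcal C=\{S\}$, the proof also shows that $\mathcal K_\alpha$ is exactly the set of elements of $\mathcal H$ that satisfy (R1).

### 3.4 Optimality of Affine Decision Rules

A *policy* $\mathbf x$ chooses each $\mathbf x_t$ as a Borel function of $\mathbf d_{<t}$. Let $Q_0,\dots,Q_J$ be polynomials of degree at most two in $(\mathbf x,\mathbf d)$. Assume that all are convex in $\mathbf x$ and that $Q_0$ is strictly convex in $\mathbf x$. Consider
$$
\begin{aligned}
\min_{\mathbf x(\cdot)}\quad&\sup_{P\in\widetilde{\mathcal U}}\mathbb E_PQ_0(\mathbf x,\mathbf d)\\
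\text{s.t.}\quad&\mathbb E_PQ_j(\mathbf x,\mathbf d)\le0\qquad\forall P\in\widetilde{\mathcal U},\ j=1,\dots,J,\\
&S=\mathbf c^\top\mathbf x+\mathbf g^\top\mathbf d\ \text{ satisfies a given constraint (R1) or (R2).}
\end{aligned}\tag{A}
$$
Linear state equations are included by substitution. Thus (A) contains linear-quadratic control with a chance constraint on any linear output of the trajectory.

**Theorem 4.** *Suppose the connection is quadratic. For every feasible policy of (A) with finite cost, there is a feasible affine policy with no larger cost. For (R1) and for CVaR, problem (A) is equivalent to a second-order cone program of polynomial size.*

*Proof.* Let $\mathcal H$ be the space of affine statistics, which are moment-determined by Theorem 2. Take a feasible policy $\mathbf x$ of finite cost $v$. Strict convexity gives
$$Q_0(\mathbf x,\mathbf d)\ge\eta\|\mathbf x\|_2^2-K(1+\|\mathbf d\|_2^2) \tag{8}$$
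for some $\eta,K>0$. Hence $\mathbf x$ is square-integrable under every $P$.

Let $\mathcal X$ be the set of affine policies with $\mathbb EQ_0\le v$ and $\mathbb EQ_j\le0$ for $j\ge1$. These expectations do not depend on $P$. Viewed as a set of tuples in $\mathcal H$, the set $\mathcal X$ is closed and convex, and it is bounded by (8). Therefore
$$\mathcal C=\{\mathbf c^\top\hat{\mathbf x}+\mathbf g^\top\mathbf d\mid\hat{\mathbf x}\in\mathcal X\}$$
is compact and convex.

Fix $P$, and let $\hat{\mathbf x}=\Pi_P\mathbf x$ componentwise. The space $\mathcal H$ is the orthogonal sum of the constants and the spans of the individual innovations $\boldsymbol\epsilon_s$. Since $\mathbf x_t$ is orthogonal to $\boldsymbol\epsilon_s$ for $s\ge t$, the projection $\hat{\mathbf x}_t$ is an affine function of $\mathbf d_{<t}$. So $\hat{\mathbf x}$ is a policy.

The components of $\nabla_{\mathbf x}Q_j(\hat{\mathbf x},\mathbf d)$ belong to $\mathcal H$ and are therefore orthogonal to those of $\mathbf x-\hat{\mathbf x}$. Convexity gives
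$$\mathbb E_PQ_j(\hat{\mathbf x},\mathbf d)\le\mathbb E_PQ_j(\mathbf x,\mathbf d),\qquad j=0,\dots,J .$$
Thus $\hat{\mathbf x}\in\mathcal X$ and $\Pi_PS\in\mathcal C$. Theorem 3 now supplies a member of $\mathcal X$ that satisfies the risk constraint.

For the last claim, write an affine policy as $\bar{\mathbf x}+\mathbf X\boldsymbol\epsilon$, with $\mathbf X$ strictly block lower triangular. Each $\mathbb EQ_j$ is a convex quadratic function of $(\bar{\mathbf x},\mathbf X)$, and
$$\mathbb ES=\mathbf c^\top\bar{\mathbf x}+\mathbf g^\top\bar{\mathbf d},\qquad \operatorname{sd}(S)=\|\boldsymbol\Gamma^{1/2}(\mathbf X^\top\mathbf c+\mathbf H^\top\mathbf g)\|_2 .$$
By (2) and (6), the risk constraint is second-order cone representable. ∎

**Remark (covariance bounds).** Suppose (D) requires only $\operatorname{Cov}[\mathbf d_t]\preceq\boldsymbol\Sigma_t$. Since $\boldsymbol\Sigma_t\succeq0$ everywhere, scaling one innovation to infinity shows that each $\mathcal A_{ts}$ preserves the semidefinite order. The induction in Theorem 2 then gives $\operatorname{Cov}[\boldsymbol\epsilon]\preceq\boldsymbol\Gamma$. Our feasibility checks for affine statistics used only the mean and an upper bound on the variance. Therefore (2) remains exact on this larger set, and Theorem 4 holds on it when the $Q_j$ are jointly convex.

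**Remark (limits of the results).** Theorem 1 does not extend to pairs of statistics. If $(d_1,d_2)$ is a standard sequence, its support has at least four points. A uniform law on three points can nevertheless have the same mean and covariance.

Theorem 4 does not extend to two chance constraints. Let $d_1$ be standard, and require $P(x_2\ne d_1)\le1/4$ and $P(|x_2|>2)\le1/10$ for all $P$. Clipping $d_1$ to $[-2,2]$ is feasible. An affine rule must equal $d_1$, as the Gaussian law shows. That rule violates the second constraint under the standard law on $\{0,\pm3\}$.

## 4. Application: Dynamic Portfolio Selection

We now let adaptive decisions multiply the uncertainty. Let $\mathbf d_t$ be the vector of excess returns and $\mathbf x_t(\mathbf d_{<t})$ the unrestricted holdings. Discounted wealth is
$$W_t=w+\sum_{s\le t}\mathbf x_s^\top\mathbf d_s .$$
A strategy is *admissible* if $\sup_P\sum_t\mathbb E_P(\mathbf x_t^\top\mathbf d_t)^2<\infty$.

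The connection need not be quadratic. We assume that $\boldsymbol\Sigma_t\succ0$ and that the squared Sharpe ratio $\theta_t^2=\boldsymbol\mu_t^\top\boldsymbol\Sigma_t^{-1}\boldsymbol\mu_t$ does not depend on the history. This permits any covariance dynamics with $\boldsymbol\mu_t=\boldsymbol\Sigma_t^{1/2}\boldsymbol\lambda_t$ for deterministic $\boldsymbol\lambda_t$. Define $\Theta\ge0$ by $1+\Theta^2=\prod_t(1+\theta_t^2)$.

For a target $\tau\in\mathbb R$, consider the mean–variance strategy of Li and Ng (2000),
$$\mathbf x_t=\frac{\tau-W_{t-1}}{1+\theta_t^2}\,\boldsymbol\Sigma_t^{-1}\boldsymbol\mu_t. \tag{9}$$

**Theorem 5.** *Suppose the loss $-W_T$ of an admissible strategy satisfies a constraint of type (R1) or (R2). Then some strategy (9) satisfies the same constraint and has at least the same worst-case expected wealth. In particular, for every $\rho$ of the form in (R2),*
$$\inf_{\mathbf x(\cdot)}\ \sup_{P\in\widetilde{\mathcal U}}\rho_P(-W_T)=\inf_{b\in\mathbb R}\varphi_\rho(-w-b\Theta,\ |b|).$$

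*Proof.* We use the variance-optimal density of quadratic hedging (Schweizer 1995). Put
$$\zeta_t=1-\boldsymbol\mu_t^\top\boldsymbol\Sigma_t^{-1}(\mathbf d_t-\boldsymbol\mu_t),\qquad Z=\prod_t\zeta_t .$$
Under every $P$, the conditional expectations of $\zeta_t$, $\zeta_t^2$, and $\zeta_t\mathbf d_t$ given the past are $1$, $1+\theta_t^2$, and $\mathbf 0$. Hence $Z$ is moment-determined, with mean $1$ and variance $\Theta^2$. Also $\mathbb E_P[ZW_T]=w$ for every admissible strategy, where the Cauchy–Schwarz inequality justifies the conditioning.

Under (9),
$$\tau-W_t=(\tau-W_{t-1})\frac{\zeta_t}{1+\theta_t^2},\qquad\text{so}\qquad W_T=\tau-\frac{\tau-w}{1+\Theta^2}\,Z .$$
These strategies are admissible. Their terminal wealths are exactly the elements $X$ of $\mathcal H=\operatorname{span}\{1,Z\}$ with $\langle X,Z\rangle=w$.

Now let $W_T$ come from any admissible strategy. Every projection $\Pi_PW_T$ lies in the compact convex set
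$$\mathcal C=\Big\{X\in\mathcal H\;\Big|\;\langle X,Z\rangle=w,\ \ \mathbb EX\ge\inf_P\mathbb E_PW_T,\ \ \|X\|^2\le\sup_P\mathbb E_PW_T^2\Big\}.$$
Theorem 3, applied to $-W_T$ and $-\mathcal C$, proves the first claim.

Under (9), terminal wealth has mean $w+b\Theta$ and standard deviation $|b|$, where $b=(\tau-w)\Theta/(1+\Theta^2)$. If $\Theta>0$, then $b$ ranges over $\mathbb R$, and Theorem 1 gives the formula. If $\Theta=0$, the formula still holds, because the Cauchy–Schwarz inequality and its equality case give
$$\varphi_\rho(e,s)=\sup_\nu\{e\cdot\operatorname{mean}(\nu)+s\cdot\operatorname{sd}(\nu)-\gamma(\nu)\},$$
which is nondecreasing in $s$. ∎

For concave expected utility, CVaR, and the spectral measures above, the $T$-period market therefore has the same robust value as a one-period market with Sharpe ratio $\Theta$. The criterion affects only the choice of the target $\tau$.

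## 5. Conclusion

When connected means and covariances determine the first two moments of a statistic, they place no other restriction on its law. For ARMA–GARCH models, here-and-now chance and CVaR constraints therefore reduce exactly to second-order cone constraints. In linear-quadratic problems with one chance or convex risk constraint, nonlinear adaptation brings no gain over affine rules. The examples in Section 3.4 show that both statements can fail once a second statistic or a second chance constraint is added.
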